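\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathbf{X}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}

\title{Cluster Trees on Manifolds: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
We give a short, self-contained proof of the theorem of Balakrishnan, Narayanan, Rinaldo, Singh and Wasserman that robust single linkage recovers the cluster tree of a density on a $d$-dimensional submanifold of $\Reals^D$ at a rate independent of $D$. The proof uses no VC theory, nets, covering numbers or estimates of geodesic distance. Its probabilistic part is a Chernoff bound at one point followed by Markov's inequality. Its volume estimates, upper and lower, come from one application of the divergence theorem. The argument also gives a stronger theorem: the number of neighbors need not depend on the manifold, and the radius permitted by curvature grows from order $\epsilon\tau/d$ to order $\tau\sqrt{\epsilon/d}$.
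\end{quote}

\section{Introduction}

The connected components of the sets $\{f\ge\lambda\}$, as $\lambda$ varies, form the \emph{cluster tree} of a density $f$. Robust single linkage (RSL), due to Chaudhuri and Dasgupta \cite{CD10}, estimates this tree from a sample. It discards the points whose $k$-th nearest neighbor is far away and links the survivors that are close to each other. Balakrishnan et al.\ \cite[Theorem 6]{BNRSW} proved that for data on an unknown manifold, the sample size RSL needs is governed by the dimension of the manifold alone.

Their proof has several substantial inputs. It applies relative VC inequalities to balls centered at the sample points and at the points of a net, and it controls the size of the net by a covering bound from \cite{NSW}. It takes a lower bound on the volume of a ball from \cite[Lemma 5.3]{NSW}, an upper bound from \cite{Chazal}, and a comparison of geodesic with Euclidean distance from \cite[Proposition 6.3]{NSW}. In this paper we prove the theorem without any of these. Beyond calculus on manifolds, including the divergence theorem and the coarea formula, we use only Markov's inequality and Fubini's theorem.

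\subsection{Contributions}

\begin{enumerate}
\item We remove uniform convergence and the net. The $k$-nearest neighbor radius is allowed to misbehave on a set of mass less than $1/n$. Such a set is too small to fill any ball inside a cluster, and connectedness needs nothing more.
\item We get both volume bounds from one differential inequality, derived directly from the definition of the condition number.
\item We remove geodesic distance. Separation needs only that a small Euclidean ball meets the manifold in a connected set.
\item With no further work, we obtain the theorem for a wider range of parameters (Theorem~\ref{thm:general}).
\end{enumerate}

\subsection{Related Work}

Consistency for cluster trees was formulated by Hartigan \cite{Hartigan}. RSL was analyzed for full-dimensional densities in \cite{CD10,CDKL}, and under a stronger notion of convergence in \cite{EBW}. We keep the division into separation and connectedness used in \cite{CD10,BNRSW}. Jiang's analysis of DBSCAN on manifolds \cite{Jiang} reuses the uniform convergence lemma of \cite{BNRSW} and the same geometric inputs. Recent work on mutual nearest neighbor graphs \cite{KDZ} uses Chernoff bounds at the sample points, with $k$ of order $\log(n/\delta)$, and excludes holes in the sample by a covering argument. We know of no earlier proof of the manifold theorem that avoids the inputs listed above.

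Our tools are classical. Computing the expected measure of a random set by Fubini's theorem goes back at least to Robbins \cite{Robbins}. For nearest neighbor classification, Chaudhuri and Dasgupta \cite{CD14} use balls of prescribed mass, Chernoff bounds and Markov's inequality to bound the mass of bad query points. Lemma~\ref{lem:typical} is that device, with the bad mass pushed below $1/n$ so that it can stand in for a net. Inequality \eqref{eq:federer} below is Federer's \cite[Theorem 4.18]{Federer}, and the curvature bound that follows it is \cite[Proposition 6.1]{NSW}. The connectedness of small balls is also well known. We include the short proofs of all three. Our volume computation is the one behind the monotonicity formula of minimal surface theory \cite{Allard}, \cite[\S17]{Simon}, run in both directions. That the relative volume error is of second order in the radius is known from the asymptotic expansion of Karp and Pinsky \cite{KP}. For non-asymptotic bounds through the exponential map, see \cite[Lemma A.3]{BH}.

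\section{Background and Assumptions}

The setting is that of \cite{BNRSW}. Let $M\subset\Reals^D$ be a smooth compact $d$-dimensional submanifold without boundary, with condition number at most $1/\tau$. We use this last assumption only in the following form: the map $(y,v)\mapsto y+v$ is injective on the pairs with $y\in M$, $v$ normal to $M$ at $y$, and $\|v\|<\tau$.

Let $B(x,r)$ be the closed Euclidean ball, $B_M(x,r):=B(x,r)\cap M$, and $Z_{M,\sigma}:=(Z+B(0,\sigma))\cap M$. All distances are Euclidean, and $v_d$ is the volume of the unit ball of $\Reals^d$. The sample $\X=\{X_1,\dots,X_n\}$, with $n\ge2$, is drawn i.i.d.\ from a distribution $P$ that has density $f$ with respect to the volume measure $\vol_d$ of $M$. We write $A[\X]:=A\cap\X$.

\begin{definition}
Two connected sets $A,A'\subset M$ are \emph{$(\sigma,\epsilon)$ separated} if there is a nonempty $S\subset M$ that meets every path in $M$ from $A$ to $A'$ and satisfies
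\[
\sup_{S_{M,\sigma}}f<(1-\epsilon)\lambda,\qquad\text{where}\quad \lambda:=\inf_{A_{M,\sigma}\cup A'_{M,\sigma}}f .
\]
We call $\lambda$ the \emph{level} of the pair.
\end{definition}

\begin{figure}[ht]
\centering
\fbox{\parbox{0.92\textwidth}{
\begin{enumerate}
\item For $x\in\Reals^D$, let $r_k(x)$ be the least $r$ for which $B(x,r)$ contains at least $k$ sample points.
\item Let $G_{r,R}$ be the graph whose vertices are the $X_i$ with $r_k(X_i)\le r$, two vertices being adjacent when their distance is at most $R$.
\item Output the connected components of $G_{r,R}$ for all $r\ge0$.
\end{enumerate}}}
\caption{The RSL algorithm of \cite{CD10}, in the form used in \cite{BNRSW}.}
\label{fig:rsl}
\end{figure}

\begin{definition}
The graph $G_{r,R}$ of Figure~\ref{fig:rsl} \emph{resolves} the pair $A,A'$ if all points of $A[\X]\cup A'[\X]$ are vertices, each of $A[\X]$ and $A'[\X]$ lies within a single component, and no component meets both.
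\end{definition}

The graphs increase with $r$. So if one of them resolves the pair, the smallest output clusters containing $A[\X]$ and $A'[\X]$ are disjoint. This is the property called \emph{$(\sigma,\epsilon)$ consistency} in \cite{BNRSW}.

\section{Clustering on Manifolds}

Throughout, $\sigma>0$, $0<\epsilon<1/2$ and $0<\delta<1$. Put
\[
\rho:=\min\Big(\frac{3\sigma}{16},\frac{\epsilon\tau}{72d},\frac{\tau}{16}\Big),\qquad
L:=\max\Big(\log\frac1\delta,\ \log2\Big),\qquad
\mu:=\max\Big(\log n+d\log\frac1\rho,\ \frac{\log n}{2}\Big).
\]

\begin{theorem}[{\cite[Theorem 6]{BNRSW}}]\label{thm:main}
For suitable universal constants $C_1,C_2$, run RSL with
\[
R=4\rho\qquad\text{and}\qquad k=\big\lceil C_1L^2\mu/\epsilon^2\big\rceil .
\]
With probability at least $1-\delta$, every $(\sigma,\epsilon)$ separated pair of level $\lambda\ge\frac{2}{v_d\rho^d}\frac kn$ is resolved by $G_{r,R}$, where
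\[
v_dr^d\lambda=\frac1{1-\epsilon/6}\Big(\frac kn+\frac{C_2L}{n}\sqrt{k\mu}\Big).
\]
\end{theorem}

Any $C_1\ge4000$ and $0\le C_2\le\sqrt{C_1}/2$ will do. We obtain Theorem~\ref{thm:main} as a special case of the next statement, in which
\[
\rho_*:=\min\Big(\frac{3\sigma}{16},\ \frac\tau4\sqrt{\frac\epsilon d}\Big)\ \ge\ \rho .
\]

\begin{theorem}\label{thm:general}
Let $k\ge192\,\epsilon^{-2}\log(6n/\delta)$. With probability at least $1-\delta$, every $(\sigma,\epsilon)$ separated pair, of any level $\lambda$, is resolved by every graph $G_{r,R}$ with
\begin{equation}\label{eq:params}
4r\le R\le4\rho_*\qquad\text{and}\qquad e^{\epsilon/6}\,k\le n\,v_dr^d\lambda\le e^{5\epsilon/6}\,k .
\end{equation}
\end{theorem}

We comment on these statements before turning to the proof.
\begin{enumerate}
\item The floors $\log2$ and $\frac12\log n$ in $L$ and $\mu$ are inactive when $\delta\le1/2$ and $n\ge\rho^{2d}$, and the latter is automatic if $\rho\le1$. They are not displayed in the statement in \cite{BNRSW}, but they are implicit in its proof, whose Lemma 7 works with $\log(2/\delta)$ and with $\mu\ge1+\log n$. Some floor is needed. Otherwise a value of $\delta$ near $1$, or a change in the unit of length, would give $k=1$ for arbitrarily large $n$, and no point would ever be discarded. Our proof also covers any larger values of $L$ and $\mu$.
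\item In Theorem~\ref{thm:general} the choice of $k$ does not involve $d$, $\sigma$, $\tau$ or the volume of $M$. The choice $R=4r$ is included, without the assumption $\lambda\le n^{O(1)}$ under which \cite{BNRSW} treats it.
\item Conditions \eqref{eq:params} can be met once $n\ge2k/(\lambda v_d\rho_*^d)$. With the other parameters fixed and logarithms ignored, the sample size is therefore of order $\epsilon^{-2-d/2}$, against $\epsilon^{-2-d}$ in Theorem~\ref{thm:main}. The lower bound sketched in \cite[Section 4]{BNRSW} suggests that RSL cannot in general use radii of order larger than $\tau\sqrt{\epsilon/d}$. Theorem~\ref{thm:general} reaches that order.
\end{enumerate}

\subsection{Technical results}

We need one geometric and one probabilistic lemma. Both are proved in Section~\ref{sec:proofs}.

\begin{lemma}[Small balls]\label{lem:balls}
Let $x\in M$ and $0<s<\tau$. Then $\{y\in M:\|y-x\|<s\}$ is path connected, and
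\[
\left|\log\frac{\vol_d(B_M(x,s))}{v_ds^d}\right|\le\frac d2\cdot\frac{s^2}{\tau^2}.
\]
\end{lemma}

Put $\eta:=\epsilon/8$. Call a point $x\in M$, in the sample or not, \emph{typical} if for all $s\ge0$
\begin{align*}
nP(B(x,s))\ge e^{\eta}k&\implies r_k(x)\le s,\\
nP(B(x,s))<e^{-\eta}k&\implies r_k(x)>s .
\end{align*}

\begin{lemma}[Typical points]\label{lem:typical}
Let $k\ge3\eta^{-2}\log(6n/\delta)$. With probability at least $1-\delta$, every sample point is typical, and every subset of $M$ of mass at least $1/n$ contains a typical point.
\end{lemma}

\subsection{Separation and Connectedness}

Let $k$ be as in Theorem~\ref{thm:general}, and note that $3\eta^{-2}=192\epsilon^{-2}$. Assume the event of Lemma~\ref{lem:typical}. The rest of the argument is deterministic. Fix a separated pair $A,A'$ with separator $S$ and level $\lambda$, and fix $r,R$ as in \eqref{eq:params}. Since $5\rho_*<\sigma$ and $4\rho_*<\tau$,
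\begin{equation}\label{eq:room}
4r\le R<\min(\sigma-r,\ \tau).
\end{equation}
Since $r\le\rho_*$, Lemma~\ref{lem:balls} puts $\vol_d(B_M(x,r))$ within a factor $e^{\epsilon/32}$ of $v_dr^d$ for every $x\in M$. We combine this with \eqref{eq:params}, $1-\epsilon\le e^{-\epsilon}$ and $\frac16-\frac1{32}>\frac18$ to get, for $x\in M$,
\begin{align}
\dist(x,A\cup A')<\sigma-r&\implies nP(B(x,r))\ge e^{\epsilon/6-\epsilon/32}\,k>e^{\eta}k,\label{eq:heavy}\\
\dist(x,S)<\sigma-r&\implies nP(B(x,r))\le e^{-\epsilon/6+\epsilon/32}\,k<e^{-\eta}k.\label{eq:light}
\end{align}
Sample points are typical. Hence those covered by \eqref{eq:heavy}, including all of $A[\X]\cup A'[\X]$, are vertices of $G_{r,R}$, and those covered by \eqref{eq:light} are not.

\begin{lemma}[Separation]\label{lem:sep}
No component of $G_{r,R}$ meets both $A[\X]$ and $A'[\X]$.
\end{lemma}

\begin{proof}
By \eqref{eq:room} we can choose $s$ with $R<s<\min(\sigma-r,\tau)$. If $x$ is a vertex, the set $\{y\in M:\|y-x\|<s\}$ contains all neighbors of $x$, misses $S$ by \eqref{eq:light}, and is path connected by Lemma~\ref{lem:balls}. Any two vertices in the same component are therefore joined by a path in $M\setminus S$. No such path leads from $A$ to $A'$.
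\end{proof}

\begin{lemma}[Connectedness]\label{lem:conn}
Each of $A[\X]$ and $A'[\X]$ lies within a single component of $G_{r,R}$.
\end{lemma}

\begin{proof}
Let $a\in A$. We apply \eqref{eq:heavy} to three points, all within $2r<\sigma-r$ of $a$. First, $B_M(a,r)$ has mass at least $1/n$, so it contains a typical point $z$. Second, $r_k(z)\le r$, so $B(z,r)$ contains a sample point $x$. Third, $x$ is a vertex. Thus every point of $A$ is within $2r$ of a vertex.

The finitely many closed sets $\bigcup_{x\in K}B(x,2r)$, one for each component $K$ of $G_{r,R}$, therefore cover $A$. They are pairwise disjoint because $4r\le R$. Being connected, $A$ lies in one of them, and $A[\X]$ lies in the corresponding $K$. The same argument applies to $A'$.
\end{proof}

Lemmas~\ref{lem:sep} and~\ref{lem:conn} prove Theorem~\ref{thm:general}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We check the hypotheses of Theorem~\ref{thm:general}. Both $L$ and $\log n$ are at least $\log2$, and $\log24<10\log^32$. Hence
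\[
\log(6n/\delta)\le\log6+L+\log n\le10L^2\log n\le20L^2\mu ,
\]
so $k$ is large enough when $C_1\ge4000$. Next,
\[
\frac{n\,v_dr^d\lambda}{k}=\Big(1+C_2L\sqrt{\mu/k}\Big)\cdot\frac1{1-\epsilon/6}.
\]
The first factor lies in $[1,e^{\epsilon/2}]$ because $C_2\le\sqrt{C_1}/2$, and the second lies in $[e^{\epsilon/6},e^{\epsilon/3}]$. This gives the second condition in \eqref{eq:params}. Finally $e^{5\epsilon/6}<2$, so the lower bound on $\lambda$ gives $r\le\rho$. Thus $4r\le R=4\rho\le4\rho_*$.
\end{proof}

\section{Additional proofs}\label{sec:proofs}

\subsection{Small balls on manifolds: proof of Lemma~\ref{lem:balls}}

For $y\in M$, let $w^\perp$ denote the component of a vector $w$ normal to $M$ at $y$. The condition number enters only through the inequality
\begin{equation}\label{eq:federer}
\|(x-y)^\perp\|\le\frac{\|x-y\|^2}{2\tau}\qquad(x,y\in M).
\end{equation}
To prove it, take a unit normal $\nu$ at $y$ and $0<t<\tau$, and let $z$ be a point of $M$ nearest to $p:=y+t\nu$. Then $p-z$ is normal at $z$ and has length at most $t$, so injectivity gives $z=y$. Hence $\|x-p\|^2\ge t^2$, that is, $2t\langle x-y,\nu\rangle\le\|x-y\|^2$. Now let $t\to\tau$ and maximize over $\nu$.

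If $\gamma$ is a unit speed geodesic with $\gamma(0)=y$, then $\gamma''(0)$ is normal, so $(\gamma(t)-y)^\perp=\frac12t^2\gamma''(0)+o(t^2)$. Taking $x=\gamma(t)$ in \eqref{eq:federer} shows that $\|\gamma''(0)\|\le1/\tau$.

From now on fix $x\in M$, and let $h(y):=\|y-x\|$ for $y\in M$.

\paragraph{Path connectedness.}
The components of the open subset $\{h<s\}$ of $M$ are open and path connected. Let $W$ be one of them, and let $y$ minimize $h$ on the closure of $W$. Then $h(y)<s$, so $y\in W$. Thus $y$ is a local minimum of $h$ on $M$, and $x-y$ is normal at $y$. Now \eqref{eq:federer} reads $h(y)\le h(y)^2/(2\tau)$, which forces $y=x$. Every component contains $x$, so there is only one.

\paragraph{Volume.}
Let $\nabla$ and $\Delta$ be the gradient and Laplacian of $M$. At $y\ne x$, the vector $\nabla h$ is the tangential part of $(y-x)/h$. Differentiating $h^2/2$ twice along geodesics $\gamma_1,\dots,\gamma_d$ that leave $y$ in orthonormal directions gives
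\[
\Delta(h^2/2)=d+\sum_{i=1}^d\big\langle(y-x)^\perp,\gamma_i''(0)\big\rangle .
\]
So by \eqref{eq:federer} and the bound on $\gamma''(0)$,
\begin{equation}\label{eq:pointwise}
1-\frac{h^2}{4\tau^2}\le\|\nabla h\|^2\le1,\qquad\big|\Delta(h^2/2)-d\big|\le d\cdot\frac{h^2}{2\tau^2}.
\end{equation}
In particular every $s\in(0,\tau)$ is a regular value of $h$, and $V(s):=\vol_d\{h\le s\}$ is smooth on $(0,\tau)$. The coarea formula and the divergence theorem give
\[
V'(s)=\int_{\{h=s\}}\frac1{\|\nabla h\|},\qquad
F(s):=\int_{\{h\le s\}}\Delta(h^2/2)=s\int_{\{h=s\}}\|\nabla h\| .
\]
Write $u:=s^2/\tau^2<1$. By \eqref{eq:pointwise},
\[
\Big(1-\frac u4\Big)\,sV'\le F\le sV'\qquad\text{and}\qquad
d\Big(1-\frac u2\Big)\le\frac FV\le d\Big(1+\frac u2\Big).
\]
Since $(1+u/2)/(1-u/4)\le1+u$, it follows that $|sV'/V-d|\le d\cdot u$. Equivalently,
\[
\left|\Big(\log\frac{V(s)}{v_ds^d}\Big)'\right|\le d\cdot\frac s{\tau^2}.
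\]
As $M$ is smooth, $V(s)/(v_ds^d)\to1$ when $s\to0$. Integrating from $0$ proves the lemma. \qed

\subsection{Typical points: proof of Lemma~\ref{lem:typical}}

Let $q_\pm(x)$ be the least $s\ge0$ with $nP(B(x,s))\ge e^{\pm\eta}k$, or $\infty$ if there is none. Then $x$ is typical exactly when $q_-(x)\le r_k(x)\le q_+(x)$. Each of these three functions is continuous in $x$ and the sample, or is identically infinite. So typicality is a jointly measurable condition.

Fix $x$. Let $N_+$ count the sample points in the closed ball of radius $q_+(x)$ about $x$, and let $N_-$ count those in the open ball of radius $q_-(x)$. These counts are binomial, with $\E N_+\ge e^\eta k$ and $\E N_-\le e^{-\eta}k$. If $x$ is atypical, then $N_+<k$ or $N_-\ge k$. (When $q_+(x)=\infty$, only the second alternative is needed, and we ignore $N_+$.) A binomial variable $N$ satisfies $\E e^{tN}\le\exp((e^t-1)\E N)$ for all real $t$. Markov's inequality with $t=\mp\eta$ therefore gives the Chernoff bound
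\begin{equation}\label{eq:chernoff}
\Pr(N_+\le k)+\Pr(N_-\ge k-1)\le e^{-k(e^\eta-1-\eta)}+e^{\eta}e^{-k(e^{-\eta}-1+\eta)}\le3e^{-k\eta^2/3}\le\frac\delta{2n}.
\end{equation}
So each fixed $x$ is atypical with probability at most $\delta/(2n)$.

The same bound holds for each $X_i$. Indeed, conditioning on $X_i=x$ amounts to moving the $i$-th point of an i.i.d.\ sample to $x$. This raises each count by $0$ or $1$, and \eqref{eq:chernoff} allows for that.

By Fubini's theorem, the random variable
\[
Z:=\#\{i:X_i\text{ is atypical}\}+n\,P(\{x\in M:x\text{ is atypical}\})
\]
has mean at most $\delta$. By Markov's inequality, $Z<1$ with probability at least $1-\delta$. In that case no sample point is atypical, and the atypical points have total mass less than $1/n$. \qed

\section{Discussion}

Lemma~\ref{lem:typical} makes no use of the manifold, which is why $k$ is free of geometric parameters. The manifold enters only through Lemma~\ref{lem:balls}: its small balls are connected and have nearly equal volumes. The larger radius in Theorem~\ref{thm:general} comes from the fact that both errors in \eqref{eq:pointwise} are quadratic in $h/\tau$.

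We have not optimized the constants, nor revisited the results of \cite{BNRSW} on noisy samples and kernel estimators. We also prove no lower bound. In particular, we leave open whether an algorithm outside the RSL family can avoid the factor $\epsilon^{-d/2}$ when the manifold is unknown.

\end{document}
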